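\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\rcp}{\operatorname{rank}_{\rm cp}}
\newcommand{\Dec}{\operatorname{Dec}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Universality of Completely Positive Ternary Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cp-rank of a completely positive tensor is the least number of tensor
powers of nonnegative vectors that add up to it. In dimension two it is the
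rank of a Hankel matrix, and the shortest decompositions form a point or an
interval. We prove that dimension three is already universal. Every nonempty
compact semialgebraic set is homeomorphic to the set of cp-rank decompositions
of a rational ternary tensor, whose order can be any sufficiently large
integer, odd or even. When the order is part of the input and the tensor is
given by its distinct entries, deciding whether the cp-rank of a ternary tensor
is at most $r$ is complete for the existential theory of the reals. This holds
even for tensors known to be completely positive. If the cp-rank is also given,
deciding whether the cp-rank decomposition is unique is complete for the
complementary class.
\end{abstract}

\maketitle

\section{Introduction}

We write $\mathrm{S}^d(\re^n)$ for the space of real symmetric tensors of order
$d$ and dimension $n$. Its elements are called \emph{binary} when $n=2$ and
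\emph{ternary} when $n=3$. A \emph{cp-decomposition} of
$\mA\in\mathrm{S}^d(\re^n)$ is an expression
\begin{equation}\label{eq:cp}
\mA=v_1^{\otimes d}+\cdots+v_r^{\otimes d},\qquad v_1,\dots,v_r\in\re^n_+ .
\end{equation}
Tensors that have one are \emph{completely positive} (CP). The least possible
length $r$ is the \emph{cp-rank} $\rcp(\mA)$, and decompositions of this length
are \emph{cp-rank decompositions}. We denote by $\Dec(\mA)$ the set of cp-rank
decompositions, up to reordering of the terms, with the quotient topology from
$(\re^n_+)^r$. It is compact, and the power sums of the $v_i$ embed it as a
semialgebraic set. In the language of moments, $\Dec(\mA)$ is the set of
representing measures with fewest atoms for a truncated moment sequence on a
simplex.

Fan, Nie and Zhou \cite{FNZ} settled the binary case by means of the univariate
moment theory in \cite{CF}. There, the cp-rank is the rank of a Hankel matrix.
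The set $\Dec(\mA)$ is a point if $d$ is odd. If $d$ is even, it is a point or is
parametrized by a closed interval, and two Schur complements tell which case
occurs. They proposed the efficient computation of cp-ranks and cp-rank
decompositions in higher dimensions as the next problem. Semidefinite methods
for finding cp-decompositions are given in \cite{FZ,Nie}, with no guarantee of
minimal length. Recent constructive work treats measures on rational curves
\cite{BKM} and on cubic curves \cite{BZ}.

Hardness and universality theorems are known when the dimension grows.
Recognizing CP matrices is NP-hard \cite{DG}. Real tensor rank is complete for
$\exists\re$, the class of problems that reduce in polynomial time to the
solvability of polynomial systems over $\re$ \cite{SS,ShT}, and so is real
symmetric rank \cite{ShT}. The work closest to ours is Shitov's universality
theorem for nonnegative matrix factorizations \cite{ShN}, which follows the
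tradition of Mn\"ev's theorem \cite{Mnev}. All these constructions need more
coordinates to encode more equations. They say nothing about a fixed dimension
and a growing order, which is the setting of \cite{FNZ}. Does any part of the
binary theory survive in a fixed dimension $n\ge3$? Which spaces occur as
$\Dec(\mA)$? How hard are the cp-rank and the uniqueness question?

We answer these questions for $n=3$, and hence for every $n\ge3$.
\begin{itemize}
\item Up to homeomorphism, the spaces $\Dec(\mA)$ are exactly the nonempty
compact semialgebraic sets. Each occurs for a rational tensor of every
sufficiently large order (Theorem~\ref{thm:univ}).
\item Deciding whether $\rcp(\mA)\le r$ is $\exists\re$-complete, even for CP
tensors. Deciding uniqueness, when the cp-rank is given, is complete for the
complementary class $\forall\re$ (Theorem~\ref{thm:cplx}).
\end{itemize}
In complexity statements the order is part of the input, and a ternary tensor is
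given by its $\binom{d+2}{2}$ distinct entries, which are rational.

Our tensors are supported on many concentric circles. A decomposition then
amounts to one Blaschke product on each circle, and its length is a constant
plus, essentially, the sum of their degrees. In a short decomposition all these
products are restrictions of a single rational function $u/\bar u$ on the plane.
On a few circles we arrange that $u=\zeta^k+\omega$. The degree of $u/\bar u$
there drops from $2k$ to $k$ exactly when $|\omega|=1$. Other circles impose
arbitrary affine equations on the numbers $\omega$. Together these two kinds of
condition can express any bounded polynomial system.

Section~\ref{sc:pre} translates decompositions into Blaschke products.
Section~\ref{sc:forms} proves two lemmas on ternary forms.
Section~\ref{sc:dec} constructs the tensors and finds all their short
decompositions. The main theorems are deduced in Section~\ref{sc:univ}, and
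Section~\ref{sc:con} lists what remains open.

\section{Preliminaries}\label{sc:pre}

Let $\T$ be the unit circle and $\ii=\sqrt{-1}$. For a rational function $f$ put
$f^\dagger(\zeta)=\overline{f(1/\bar\zeta)}$, so that $f^\dagger=\bar f$ on $\T$.
A \emph{Blaschke product} is a rational function of modulus one on $\T$ with no
pole in the unit disk. Unimodular constants are included. By the area formula, a
Blaschke product $b=\sum_j a_j\zeta^j$ satisfies
\begin{equation}\label{eq:area}
|a_j|\le 1,\qquad \deg b=\sum_j j|a_j|^2 .
\end{equation}
For a real measure $\sigma$ on $\T$ and $|\zeta|<1$, put
\[
\hat\sigma(j)=\int z^{-j}\,d\sigma(z),\qquad
C_\sigma(\zeta)=\int\frac{d\sigma(z)}{1-\zeta/z}
=\sum_{j\ge0}\hat\sigma(j)\zeta^j .
\]
The unit mass at $z$ is denoted by $\Delta_z$.

\subsection{Some basic results for trigonometric moments}

We use the following classical fact \cite{Clark,Simon}. The relation
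$C_\sigma=1/(1-B)$ is a bijection between probability measures $\sigma$ on $\T$
with $N$ atoms and Blaschke products $B$ of degree $N$ with $B(0)=0$. Under it,
$\sigma=\sum_{B(z)=1}\Delta_z/|B'(z)|$.

The next lemma is a version of the parametrization of Szeg\H{o} quadrature
formulas \cite{JNT,Simon}. We prove it in the normalization that we need.

\begin{lemma}\label{lem:szego}
Let $K\ge L\ge1$. Let $P$ be a polynomial with no zero in the closed unit disk,
such that $P\equiv1 \bmod \zeta^L$ and $\deg P\le K-L$. Put
$d\mu_P=d\theta/(2\pi|P(e^{\ii\theta})|^2)$. For a Blaschke product $b$ put
\begin{equation}\label{eq:nu}
B=\zeta^K b\,\frac{P^\dagger}{P},\qquad
\nu_{P,b}=\sum_{B(z)=1}\frac{\Delta_z}{|P(z)|^2\,|B'(z)|}.
\end{equation}
Then $\nu_{P,b}$ has $K+\deg b$ atoms, and
\begin{equation}\label{eq:jet}
C_{\nu_{P,b}}-C_{\mu_P}\equiv\zeta^Kb \mod \zeta^{K+L}.
\end{equation}
Conversely, every finitely atomic positive measure $\nu$ with
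$\hat\nu(j)=\hat\mu_P(j)$ for $0\le j<K$ equals $\nu_{P,b}$ for some $b$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_P$. The function $\zeta^KP^\dagger/P$ is a Blaschke product of
degree $K$ that vanishes to order at least $L$ at $0$. This gives the number of
atoms of $\nu=\nu_{P,b}$. Consider
\[
g=\frac{B}{(1-B)PP^\dagger}=\frac{\zeta^Kb}{P^2(1-B)} .
\]
Its poles in the closed disk are the atoms of $\nu$, and its principal parts
there are those of $C_\nu$. So $h=g+C_\mu-C_\nu$ is holomorphic on the closed
disk. On $\T$, away from the atoms,
\[
2\Re g=-|P|^{-2},\qquad 2\Re C_\mu=|P|^{-2}+\hat\mu(0),\qquad
2\Re C_\nu=\hat\nu(0).
\]
Hence $2\Re h=\hat\mu(0)-\hat\nu(0)=h(0)$ on $\T$, which forces $h=0$. Now
\eqref{eq:jet} follows from the second expression for $g$.

Conversely, let $\nu$ have the stated moments. Then $|P|^2\nu$ is a probability
measure, so $C_{|P|^2\nu}=1/(1-B)$ for a Blaschke product $B$. Let
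$\Phi(z)=z^{K-1}P^\dagger(z)$, a polynomial. For $|\zeta|<1$,
\[
\frac{B(\zeta)}{1-B(\zeta)}
=\zeta\int\frac{P(z)z^{1-K}\Phi(z)}{z-\zeta}\,d(\nu-\mu)
=\zeta\Phi(\zeta)\int\frac{P(z)z^{1-K}}{z-\zeta}\,d(\nu-\mu),
\]
because $P(z)z^{1-K}(\Phi(z)-\Phi(\zeta))/(z-\zeta)$ involves only powers $z^j$
with $|j|<K$. So $B$ is divisible by $\zeta^KP^\dagger$ in the disk, and it has
the form \eqref{eq:nu}.
\end{proof}

\begin{lemma}\label{lem:phase}
Given $L\ge1$ and $z,\tau\in\T\cap\Q(\ii)$, there are $a_1,a_2\in\Q(\ii)$ such
that $P=(1+a_1\zeta^L)(1+a_2\zeta^L)$ satisfies
$P(z)/\overline{P(z)}=\tau$ and $|P(z)|\le1$, and $0.08<|P|<2.92$ on the closed
unit disk.
\end{lemma}

\begin{proof}
Write $\tau=\tau_1\tau_2$ with $\tau_1\in\{1,\ii,-\ii\}$ and $\Re\tau_2\ge0$. Take
$a_j=z^{-L}(\tau_j-1)/2$. Then $|a_j|\le1/\sqrt2$, and the $j$th factor has the
value $(1+\tau_j)/2$ at $z$.
\end{proof}

\subsection{Concentric circles and ternary tensors}

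We use the coordinates $X_1,X_2,H$ on $\re^3$ in which a vector is
\[
\Big(H-\frac{X_1}{2},\ H+\frac{X_1+X_2}{4},\ H+\frac{X_1-X_2}{4}\Big),
\]
and we put $Z=X_1+\ii X_2$, $W=X_1-\ii X_2$. Note that $H>0$ on
$\re^3_+\setminus\{0\}$. For $\zeta\in\T$ and $c>0$, let $v(\zeta,c)$ be the
vector with $(Z,W,H)=(\zeta,\zeta^{-1},c)$. For fixed $c$ these vectors form
\emph{the circle $c$}, which lies on the conic $H^2=c^2ZW$. If $c>0.4$, then
\begin{equation}\label{eq:orthant}
v(\zeta,c)\in\re^3_+\iff \Re\zeta\le 2c .
\end{equation}

Let $\mF_k$ be the space of complex forms of degree $k$ in $Z,W,H$. For
$u\in\mF_k$, let $\bar u\in\mF_k$ be the form whose values on $\re^3$ are the
conjugates of those of $u$. We abbreviate $u(\zeta,\zeta^{-1},c)$ to
$u(\zeta,c)$. Then
\[
\bar u(\cdot,c)=u(\cdot,c)^\dagger,\qquad
\zeta^ku(\zeta,c)=u(\zeta^2,1,c\zeta).
\]

Fix distinct positive numbers $c_1,\dots,c_m$, with $m\ge2$, and put
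\begin{equation}\label{eq:kappa}
\kappa_i=\frac1{c_i\prod_{j\ne i}(c_j^2-c_i^2)},\qquad
s_i=\operatorname{sign}\kappa_i,\qquad K=d-2m+3 .
\end{equation}
We call power series $b_1,\dots,b_m$ \emph{compatible} if there is a polynomial
$\beta\in\cpx[X,Y]$ with
\[
b_i(\zeta)\equiv\beta(\zeta^2,c_i\zeta)\mod\zeta^{2m-2}\qquad(i=1,\dots,m).
\]

\begin{lemma}\label{lem:glue}
Let $K\ge1$, and let $\sigma_1,\dots,\sigma_m$ be real measures on $\T$. Then
\[
\sum_{i=1}^m|\kappa_i|\int v(\zeta,c_i)^{\otimes d}\,d\sigma_i(\zeta)=0
\]
if and only if $C_{\sigma_i}=s_i\zeta^Kb_i$ for compatible power series $b_i$.
\end{lemma}

\begin{proof}
Evaluate the tensor on the monomials in $Z,W,H$. It vanishes if and only if
\begin{equation}\label{eq:vand}
\sum_i|\kappa_i|\,c_i^{\,e}\,\hat\sigma_i(j)=0
\qquad(0\le j\le d,\quad 0\le e\le d-j,\quad e\equiv d-j \bmod 2).
\end{equation}
For $j<K$ there are at least $m$ values of $e$. The system is of Vandermonde type
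in the $c_i^2$, so it says that all $\hat\sigma_i(j)$ vanish.

For $j=K+l$ with $0\le l\le2m-3$ there are $m-1-\lfloor l/2\rfloor$ values of
$e$. So the solution space has dimension $\lfloor l/2\rfloor+1$. The Lagrange
interpolation formula gives $\sum_i\kappa_ic_i^{\,p}=0$ for odd $p\le2m-3$.
Therefore the vectors $(s_ic_i^{\,a})_i$ with $0\le a\le l$ and
$a\equiv l\bmod2$ are solutions, and they form a basis. These exponents $a$ are
exactly those that can occur in the coefficient of $\zeta^l$ in
$\beta(\zeta^2,c\zeta)$.
\end{proof}

\section{Two properties of ternary forms}\label{sc:forms}

\subsection{Compatible functions of small degree}

The first lemma says that compatible functions of small degree come from one
rational function on the plane. It is an analogue of Max Noether's theorem on
linear series on plane curves \cite{Har}. The proof by an auxiliary form is in
the spirit of low-degree testing \cite{PS}.

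\begin{lemma}\label{lem:rigid}
Let $D\ge1$ and $m\ge40D^2$. Let $b_1,\dots,b_m$ be compatible rational functions
of degree at most $D$, at least $m/2$ of which are Blaschke products. Then there
are $k_0\le3D$ and $u\in\mF_{k_0}$, coprime to $\bar u$, such that
\[
b_i=u(\cdot,c_i)/\bar u(\cdot,c_i)\qquad(i=1,\dots,m).
\]
Moreover, $\deg b_i=2k_0$ for all but at most $9D^2$ indices $i$.
\end{lemma}

\begin{proof}
Give $X$ weight $2$ and $Y$ weight $1$. For a form $u$ put
\[
\Psi_u=u(X,1,Y)-\beta(X,Y)\,\bar u(X,1,Y).
\]
There are $2D(2D+1)$ monomials of weight less than $4D$, and
\[
\dim_\re\mF_{3D}=(3D+1)(3D+2)>4D(2D+1).
\]
So for some nonzero $u\in\mF_{3D}$, the polynomial $\Psi_u$ has no term of weight
less than $4D$.

Suppose $b_i$ is a Blaschke product of degree $e\le D$. Write $b_i=N/N^*$, where
$N$ is a polynomial of degree $e$ and $N^*=\zeta^eN^\dagger$. The polynomial
\[
G=\zeta^{3D}\big(u(\zeta,c_i)N^*-\bar u(\zeta,c_i)N\big)
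\]
is divisible by $\zeta^{4D}$ and satisfies $\zeta^{6D+e}G^\dagger=-G$. As
$8D>6D+e$, it is zero. Thus $u=b_i\bar u$ on the circle $c_i$.

Now divide $u$ by $\gcd(u,\bar u)$, which can be taken real. Call the quotient
$u$ again, and let $k_0$ be its degree. The gcd vanishes identically on at most
$3D/2$ circles, so $u=b_i\bar u$ still holds on at least $m/4$ circles. Let
$\Psi_l$ be the part of $\Psi_u$ of weight $l<m/2$. Up to a factor $c$, the
polynomial $\Psi_l(1,c)$ has degree at most $l/2$ in $c^2$, and it vanishes at
$m/4$ or more of the $c_i$. So $\Psi_l=0$.

It follows that, for every $i$, the function $\zeta^{k_0}(u-b_i\bar u)$ on the
circle $c_i$ vanishes to order at least $m/2$ at $\zeta=0$. Its numerator has
degree at most $7D<m/2$, so it is zero. Since $u$ and $\bar u$ are coprime, they
do not vanish identically on this circle. This proves the first claim.

Suppose that $\bar u(0,1,0)=0$. Work in the local ring of the $(X,Y)$-plane at
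the origin, with maximal ideal $\mathfrak m$. By B\'ezout's theorem the ideal
$(u,\bar u)=(\Psi_u,\bar u)$ has colength at most $9D^2$. Also
$\Psi_u\in\mathfrak m^{9D^2+1}$, since its terms have degree at least $m/4$. Hence
\[
\mathfrak m^{9D^2}\subseteq(\bar u)+\mathfrak m^{9D^2+1}.
\]
Nakayama's lemma gives $\mathfrak m^{9D^2}\subseteq(\bar u)$. This is impossible
for a proper principal ideal in a local ring of dimension two.

So $\zeta^{k_0}\bar u(\zeta,c_i)$ is nonzero at $0$, and
$\zeta^{k_0}u(\zeta,c_i)$ has degree exactly $2k_0$. If $\deg b_i<2k_0$, then $u$
and $\bar u$ have a common zero $(\zeta:\zeta^{-1}:c_i)$ with
$\zeta\in\cpx\setminus\{0\}$. Such a point determines $i$, and there are at most
$k_0^2\le 9D^2$ common zeros.
\end{proof}

\subsection{Linear equations imposed at points}

We will be able to prescribe the phase of a form, modulo $\pi$, at single points.
The second lemma builds arbitrary linear equations out of such conditions.

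Call an angle $\varphi$ \emph{Pythagorean} if $e^{\ii\varphi}\in\Q(\ii)$. Such
angles are dense. Fix distinct Pythagorean angles
$\varphi_1,\dots,\varphi_t\in(\pi/3,\pi/2)$ and
$\vartheta_1,\dots,\vartheta_{4t}\in(0,1)$, and let $c_j=\cos\varphi_j$ for
$j\le t$. For a form $\delta$ and $z\in\cpx$ write
$\delta[z]=\delta(z,\bar z,1)$. Thus $\delta(\zeta,c)=c^{12t}\delta[\zeta/c]$ for
$\delta\in\mF_{12t}$ and $\zeta\in\T$. Given complex weights
$w=(w^\pm_{\ell j})$, define
\[
R^w_\ell(\delta)=\Re\sum_{j=1}^t\sum_\pm w_{\ell j}^\pm\,
\delta\big[e^{\ii(\vartheta_\ell\pm\varphi_j)}/c_j\big]
\qquad(\ell=1,\dots,4t).
\]
The norm of a form or a vector is the sum of the moduli of its coefficients.

\begin{lemma}\label{lem:linear}
There are points $p_1,\dots,p_T\in\Q(\ii)$, with $T\le200t^2$ and with distinct
rational moduli in $(1,3/2)$, that have the following property. For each $w^0$
with nonzero entries in $\Q(\ii)$, there are $\eta,C>0$ and affine functions
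$g_1(w),\dots,g_T(w)$ over $\Q(\ii)$ such that, whenever $\|w-w^0\|\le\eta$, the
real vector space
\[
V_w=\{\delta\in\mF_{12t}:\ \Re(g_a(w)\,\delta[p_a])=0\ \text{ for }a=1,\dots,T\}
\]
satisfies:
\begin{itemize}
\item[(i)] All the functionals $R^w_\ell$ vanish on $V_w$.
\item[(ii)] If all the $R_\ell^w$ vanish at $\delta^0\in\mF_{12t}$, then exactly
one element of $V_w$ agrees with $\delta^0$ on the circles $c_1,\dots,c_t$.
\item[(iii)] $\|\delta\|\le C\max_{j\le t,\,\zeta\in\T}|\delta(\zeta,c_j)|$ for
all $\delta\in V_w$.
\end{itemize}
All these data can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\Lambda_\ell$ be the line $\{e^{\ii\vartheta_\ell}(1+\ii x):x\in\re\}$, with
coordinate $x$. The $2t$ points used by $R_\ell^w$ lie on it, at
$x=\pm\tan\varphi_j$. Call them \emph{marked}. The lines are tangent to the unit
circle, so no three are concurrent. The line $\Lambda_{\ell'}$ meets
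$\Lambda_\ell$ at the \emph{node}
$x=\tan((\vartheta_{\ell'}-\vartheta_\ell)/2)$, which is rational and not marked.

\emph{The points.} Take $16t+1$ points on each line, at $x=\tan\varphi$ for
Pythagorean $\varphi\in(0,0.8)$. Add two sets that are each unisolvent for
polynomials of degree at most $10t$. Such a set is obtained by placing
$1,2,\dots,10t+1$ points on $10t+1$ distinct lines through $0$ with Pythagorean
directions. All the moduli can be chosen as required. In total there are
$T=4t(16t+1)+(10t+1)(10t+2)\le200t^2$ points.

\emph{The conditions on the lines.} Let $\Pi_\ell(x)$ be the monic polynomial of
degree $18t+1$ whose roots are the marked points and the $16t+1$ chosen points of
$\Lambda_\ell$. Let $N_\ell(x)$ be the monic polynomial of degree $6t-1$ whose
roots are the marked points and the nodes. Let $G^0_\ell$ be the polynomial of
degree less than $6t-1$ with the following values:
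\begin{itemize}
\item $w_{\ell j}^\pm\Pi_\ell'(x)$ at the marked point $x=\pm\tan\varphi_j$;
\item $1$ at the node with $\Lambda_{\ell'}$ if $\ell<\ell'$, and $\ii$ there if
$\ell>\ell'$.
\end{itemize}
Put $G_\ell=G_\ell^0+(1+\ii y_\ell)N_\ell$. We choose
$y_\ell\in\{0,\dots,6t-1\}$ so that $\Re G_\ell$ and $\Im G_\ell$ are coprime for
$w=w^0$. This is possible because $G_\ell$ is nonzero at the roots of $N_\ell$,
and each other root of $\Re G_\ell$ excludes at most one value of $y_\ell$. For
each chosen point $p_a$ of $\Lambda_\ell$, with coordinate $x_a$, put
$g_a(w)=G_\ell(x_a)$.

For $\delta\in\mF_{12t}$, the polynomial $\Re(G_\ell\delta)$ on $\Lambda_\ell$ has
degree at most $\deg\Pi_\ell-2$. Its divided difference over the roots of
$\Pi_\ell$ therefore vanishes. That is, for every $w$,
\begin{equation}\label{eq:dd}
R^w_\ell(\delta)=-\sum_{a}
\frac{\Re(g_a(w)\delta[p_a])}{\Pi_\ell'(x_a)},
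\end{equation}
where the sum is over the chosen points of $\Lambda_\ell$. This proves (i).

\emph{Their rank.} Let $w=w^0$. We claim that the map
\[
\mF_{10t}\to\big(\re[x]_{\le16t-1}\big)^{4t},\qquad
\delta'\mapsto\big(\Re(G_\ell\,\delta'|_{\Lambda_\ell})\big)_\ell
\]
is onto. By coprimality, each component can be attained by a complex polynomial
$\delta_\ell(x)$ of degree at most $10t$. We may add $\ii\overline{G_\ell}\,h$ to
$\delta_\ell$, for any real $h$ of degree at most $4t+1$. At the node of
$\ell<\ell'$ this changes $\Im\delta_\ell$ and $\Re\delta_{\ell'}$ at will. So the
$\delta_\ell$ can be made to agree at all nodes. They are then restrictions of
one polynomial of degree at most $10t$. Indeed, this polynomial can be built one
line at a time, by adding multiples of the product of the equations of the
previous lines. The claim follows.

The forms in $\mF_{12t}$ that vanish on the circles $c_1,\dots,c_t$ make up the
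space
\[
\mathcal K=\prod_{j\le t}(H^2-c_j^2ZW)\cdot\mF_{10t}.
\]
By the claim, the $4t(16t+1)$ functionals $\Re(g_a\delta[p_a])$ defined so far
have rank $4t\cdot16t$ on $\mathcal K$. The functionals $\Re\delta[p]$ for $p$ in
the first unisolvent set, and $\Re(\ii\delta[p])$ for $p$ in the second, span the
real dual of $\mathcal K$. Add a minimal number of these to reach full rank, and
put $g_a=0$ at the unused points. We have now selected $\dim_\re\mathcal K+4t$
functionals.

\emph{Conclusion.} Consider the linear map that sends $\delta$ to the values of
the selected functionals and to the coefficients of $\delta(\cdot,c_j)$,
$j\le t$. It is injective for $w=w^0$. A left inverse, found by linear algebra,
gives $\eta$ and $C$ such that the map stays injective and (iii) holds for
$\|w-w^0\|\le\eta$.

For such $w$, the selected functionals map $\mathcal K$ bijectively onto a
subspace of codimension $4t$. This subspace is cut out by the vanishing of the
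$4t$ independent sums in \eqref{eq:dd}. If $\delta^0$ is as in (ii), its vector
of values lies in that subspace. So exactly one element of $\delta^0+\mathcal K$
lies in $V_w$.
\end{proof}

\section{cp-decompositions of ternary tensors}\label{sc:dec}

In this section we construct a tensor whose cp-rank decompositions correspond to
the points of a set
\begin{equation}\label{eq:Y}
\mathcal Y=\{\omega\in E:\ |\omega_j|=1,\ \Re\omega_j\le\gamma_j\
\text{ for }j=1,\dots,t\}.
\end{equation}
Here $E$ is any nonempty rational affine subspace of $\cpx^t=\re^{2t}$. The
thresholds $\gamma_j$ are produced by the construction before $E$ is chosen.

\subsection{The construction}

Given $t\ge1$, put
\[
k=1000t^2,\quad F=(k-12t)/2,\quad D=6k^2,\quad m=40D^2,\quad
\alpha=\frac1{13k}.
\]
Let $d\ge8m$ be any integer. Then $K=d-2m+3>6m$. Lemma~\ref{lem:szego} is always
used with this $K$ and with $L=2m$.

There are five kinds of circles. The \emph{variable} circles carry the numbers
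$\omega_j$. The \emph{test} circles impose the equations of $E$. The
\emph{frozen} circles make a form $u$ differ from a fixed form $u_*$ only in low
powers of $\zeta$. The \emph{auxiliary} and \emph{bulk} circles guarantee that
$u$ exists and has degree $k$.

\begin{algorithm}\label{alg}
Let $t$ and $d$ be as above.

\smallskip\noindent
\textbf{Step 0.} Choose the variable circles $c_1<\dots<c_t$ so that
\[
c_j=\cos\varphi_j=\tfrac12\cos\theta_j,\qquad
|(K+k)\theta_j-\pi/2|\le0.1,
\]
with $\varphi_j\in(\pi/3,\pi/2)$ Pythagorean. Put
$\gamma_j=\cos((K+k)\theta_j)\in[-0.1,0.1]$. This number is rational, since it is
the value of a Chebyshev polynomial at $2c_j$. All other circles will have
$c_i>1/2$. So in \eqref{eq:kappa} we will have $s_j=(-1)^{j-1}$ for $j\le t$.

\smallskip\noindent
\textbf{Step 1.} Read $E$ and a rational point $\omega^*\in E$. Describe $E$ by
rational equations
\[
\Re\sum_j e_{\ell j}(\omega_j-\omega^*_j)=0\qquad(\ell=1,\dots,2t),
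\]
some of which may be trivial. Write $e_{\ell j}=e^+_{\ell j}+e^-_{\ell j}$ with
nonzero $e^\pm_{\ell j}\in\Q(\ii)$. Choose distinct Pythagorean
$\vartheta_1,\dots,\vartheta_{4t}\in(0,1)$. Assign to each $j\le t$ its own pair
of indices $\ell,\ell'>2t$. For these put $e^\pm_{\ell j}=e^\pm_{\ell'j}=\pm M$,
and $e^\pm_{\ell j'}=e^\pm_{\ell'j'}=\pm1$ for $j'\ne j$. Here $M$ is an integer
so large that, for all $j$,
\begin{equation}\label{eq:M}
|\sin(q\varphi_j)\,\sin(q(\vartheta_\ell-\vartheta_{\ell'}))|>2t/M
\qquad(q=1,\dots,12t).
\end{equation}
The left side is a nonzero rational number, because the only roots of unity in
$\Q(\ii)$ are $\pm1,\pm\ii$.

\smallskip\noindent
\textbf{Step 2.} Take the points $p_a$ of Lemma~\ref{lem:linear}. Put
$\zeta_a=p_a/|p_a|$ and $\hat c_a=1/|p_a|$, and put $\hat c_0=1$. We call
$\hat c_0,\dots,\hat c_T$ the \emph{anchors}. Apply that lemma to the weights
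\[
(w^0)^\pm_{\ell j}=e^\pm_{\ell j}\,s_j\,c_j^{12t}\,
(c_j^2-1)^{F-T}\prod_{a=1}^T(c_j^2-\hat c_a^2).
\]

\smallskip\noindent
\textbf{Step 3.} Let $\varepsilon>0$ be as in Lemma~\ref{lem:small} below. Choose
distinct rational numbers $c_{t+1},\dots,c_m$ as follows.
\begin{itemize}
\item The $T$ test circles are $\hat c_1,\dots,\hat c_T$.
\item There are $F$ frozen circles. One lies within $\varepsilon$ of each of
$\hat c_1,\dots,\hat c_T$, one equals $1$, and the rest lie within $\varepsilon$
of $1$.
\item There are $k$ auxiliary circles, within $\varepsilon$ of $1$. Let
$L_0(c),\dots,L_k(c)$ be the Lagrange basis of degree $k$ in $c^2$ for the circle
$1$ and these circles, with $L_0(1)=1$.
\item All remaining circles are bulk circ les. They lie within $\varepsilon$ of
$1$, and are so close to $1$ that
\begin{equation}\label{eq:bulk}
|L_0(c_i)-1|+|L_1(c_i)|+\dots+|L_k(c_i)|\le\alpha .
\end{equation}
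\end{itemize}
At most $2k$ circles are not bulk circles. Put
\[
Q=\prod_{i\text{ frozen}}(H^2-c_i^2ZW)\in\mF_{k-12t},\qquad
w^\pm_{\ell j}=e^\pm_{\ell j}\,s_j\,c_j^{12t}\,Q(c_j),
\]
where $Q(c)$ is the constant value of $Q$ on the circle $c$. Write $g_a=g_a(w)$
and $V=V_w$. Call the test circle $\hat c_a$ \emph{active} if $g_a\ne0$.

\smallskip\noindent
\textbf{Step 4.} For each active $a$, use Lemma~\ref{lem:phase}, with exponent
$k/2$, to find a polynomial $U_a$ such that $u_a=\zeta^kU_a^\dagger$ satisfies
\[
u_a(\zeta_a)/\overline{u_a(\zeta_a)}=-\bar g_a/g_a .
\]
For the other anchors, including $\hat c_0$, put $u_a=\zeta^k$. By interpolation
in $c^2$, of degree $t+T\le k/4$, find $u_*\in\mF_k$ of the shape
$u_*(\zeta,c)=\zeta^k+A_1(c^2)\zeta^{k/2}+A_0(c^2)$ with
\[
u_*(\zeta,\hat c_a)=u_a(\zeta)\quad(0\le a\le T),\qquad
u_*(\zeta,c_j)=\zeta^k+s_j\omega_j^*\quad(j\le t).
\]
Put $b_i^*=u_*(\cdot,c_i)/\bar u_*(\cdot,c_i)$.

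\smallskip\noindent
\textbf{Step 5.} Define polynomials $P_i$ and positive measures $\sigma_i$ as
follows.
\begin{itemize}
\item On an active test circle $c_i=\hat c_a$, take $P_i$ from
Lemma~\ref{lem:phase}, with exponent $2m$, such that
$P_i(\zeta_a)/\overline{P_i(\zeta_a)}=s_i\zeta_a^Kb_i^*(\zeta_a)$. Put
$\sigma_i=\Delta_{\zeta_a}/(60K)$.
\item On a frozen circle, put $P_i=1$ and
$\sigma_i=(1-\alpha)\,\nu_{1,s_ib_i^*}$.
\item On every other circle, put $P_i=1$ and $\sigma_i=0$.
\end{itemize}
Output $r=m(K+2k)-tk$ and
\begin{equation}\label{eq:A}
\mA=\sum_{i=1}^m|\kappa_i|\int v(\zeta,c_i)^{\otimes d}\,
d(\mu_{P_i}-\sigma_i)(\zeta).
\end{equation}
\end{algorithm}

For a form $u=u_*+Q\delta$ with $\delta\in\mF_{12t}$, we write
\[
f_j(\zeta)=u(\zeta,c_j)-\zeta^k=s_j\omega^*_j+Q(c_j)\delta(\zeta,c_j)
\qquad(j\le t).
\]
This Laurent polynomial involves only powers $\zeta^q$ with $|q|\le12t$. The
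weights were chosen so that
\begin{equation}\label{eq:R}
R^w_\ell(\delta)=\Re\sum_{j}\sum_\pm e^\pm_{\ell j}
\Big(s_jf_j\big(e^{\ii(\vartheta_\ell\pm\varphi_j)}\big)-\omega_j^*\Big).
\end{equation}
On an active test circle $c_i=\hat c_a$, the number $Q(c_i)$ is real and nonzero,
and $b_i^*(\zeta_a)=-\bar g_a/g_a$. Hence
\begin{equation}\label{eq:test}
u(\zeta_a,c_i)=b_i^*(\zeta_a)\,\bar u(\zeta_a,c_i)
\iff \Re(g_a\delta[p_a])=0 .
\end{equation}

\begin{lemma}\label{lem:small}
After Step 2 one can compute, in polynomial time, a rational $\varepsilon>0$ for
which $\|w-w^0\|\le\eta$ and the following holds. Let $u=u_*+Q\delta$ with
$\delta\in V$. Suppose that $\delta=0$, or that all coefficients of
$f_1,\dots,f_t$ have modulus at most $1$. Then for each $i>t$, the function
$b_i=u(\cdot,c_i)/\bar u(\cdot,c_i)$ is a Blaschke product of degree $2k$. On an
active test circle $c_i=\hat c_a$, the measure $\nu_{P_i,s_ib_i}$ has mass
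greater than $1/(60K)$ at $\zeta_a$.
\end{lemma}

In particular, the measures $\sigma_i$ in Step 5 are well defined.

\begin{proof}
Let $\varepsilon\le0.05$. In the estimates below, the implied constants are
explicit, have polynomial bit size, and depend only on the data of Steps 0--2.

First, $\|w-w^0\|=O(\varepsilon)$. Next, $|Q(c_j)|\ge10^{-F}$ for $j\le t$, so
Lemma~\ref{lem:linear}(iii) gives $\|\delta\|=O(1)$. Each $c_i$ with $i>t$ is
within $\varepsilon$ of an anchor $\hat c_a$ and within $2\varepsilon$ of a frozen
circle. Thus $Q(c_i)=O(\varepsilon)$. The interpolation nodes in Step 4 do not
depend on $\varepsilon$, and the interpolated values are $O(1)$. Therefore
\[
|u(\zeta,c_i)-u_a(\zeta)|=O(\varepsilon)\qquad(\zeta\in\T).
\]
Choose $\varepsilon$ so that $\|w-w^0\|\le\eta$ and this last quantity is at most
$0.02$.

On $\T$, the function $u_a$ has winding number $k$ and satisfies
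$0.08<|u_a|<2.92$. So $u(\cdot,c_i)$ has winding number $k$, and its modulus lies
between $0.06$ and $3$. All $2k$ zeros of $\zeta^ku(\zeta,c_i)$ thus lie in the
open disk. This proves the claim on $b_i$.

On an active test circle, \eqref{eq:test} gives $b_i(\zeta_a)=b_i^*(\zeta_a)$.
Hence $B=s_i\zeta^Kb_iP_i^\dagger/P_i$ equals $1$ at $\zeta_a$. By Bernstein's
inequality,
\[
|B'(\zeta_a)|\le K+2\cdot\frac{3k}{0.06}+2\cdot\frac{3\cdot4m}{0.08}<60K .
\]
Since $|P_i(\zeta_a)|\le1$, the bound on the mass follows from \eqref{eq:nu}.
\end{proof}

\subsection{The short decompositions}

Let
\[
\Omega=\{\omega\in\cpx:\ 0.99\le|\omega|\le1,\ \ \Re\omega\le-1/2,\ \
|\Im\omega|\ge1/2\}.
\]

\begin{theorem}\label{thm:main}
The tensor $\mA$ of Algorithm~\ref{alg} is rational. It is computed in time
polynomial in $d$ and in the bit sizes of $E$ and $\omega^*$. With $\mathcal Y$
as in \eqref{eq:Y}, we have:
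\begin{itemize}
\item[(i)] If $\omega^*\in\Omega^t$, then $\mA$ is CP.
\item[(ii)] Each $\omega\in\mathcal Y$ determines a cp-decomposition of $\mA$ of
length $r$. Its vectors on the $j$th variable circle are positive multiples of
the $v(\zeta,c_j)$ with $\omega_j\zeta^{K+k}=1$.
\item[(iii)] There is no other cp-decomposition of $\mA$ of length at most $r$.
\item[(iv)] If $\mathcal Y\neq\emptyset$, then $\rcp(\mA)=r$ and $\Dec(\mA)$ is
homeomorphic to $\mathcal Y$.
\end{itemize}
\end{theorem}

\begin{proof}
The moments of $\mu_{P_i}$ lie in $\Q(\ii)$, and are found from the partial
fractions of $1/(P_iP_i^\dagger)$ with denominators $P_i$ and $P_i^\dagger$. The
moments of $\nu_{1,b}$ are the Taylor coefficients of $1/(1-\zeta^Kb)$. All other
steps use interpolation and linear algebra on data of polynomial size. So the
real tensor $\mA$ is rational and is computed in polynomial time.

For (i) and (ii), let $u=u_*+Q\delta$ with $\delta\in V$, and suppose that each
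$f_j$ is a constant of modulus at most $1$. Put
$b_i=u(\cdot,c_i)/\bar u(\cdot,c_i)$. Lemma~\ref{lem:small} applies for $i>t$.
For $j\le t$,
\[
b_j=\zeta^k\,\frac{\zeta^k+f_j}{1+\bar f_j\zeta^k}
\]
is a Blaschke product, and it equals $f_j\zeta^k$ if $|f_j|=1$. We have
$\bar u(0,1,0)=1$. So the $b_i$ are compatible, with $\beta$ a Taylor polynomial
of $u(X,1,Y)/\bar u(X,1,Y)$. By \eqref{eq:jet} and Lemma~\ref{lem:glue},
\begin{equation}\label{eq:rep}
\mA=\sum_{i=1}^m|\kappa_i|\int v(\zeta,c_i)^{\otimes d}\,d\nu_i(\zeta)
\end{equation}
holds with $\nu_i=\nu_{P_i,s_ib_i}-\sigma_i$.

Each $\nu_i$ is a positive measure with $K+\deg b_i$ atoms. On active test
circles this follows from Lemma~\ref{lem:small}. On frozen circles it holds
because $b_i=b_i^*$. By \eqref{eq:orthant}, formula \eqref{eq:rep} is a
cp-decomposition if and only if, for each $j\le t$, the measure $\nu_j$ has no
atom in the arc
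\[
I_j=\{e^{\ii\theta}:|\theta|<\theta_j\}.
\]

(i) Take $\delta=0$. Write $\omega_j^*=\rho\xi$ with $\rho=|\omega_j^*|$. For
$\zeta\in I_j$ we have $|\zeta^k-1|\le0.01$, and therefore
\[
\Big|s_j\frac{\zeta^k+f_j}{1+\bar f_j\zeta^k}-\xi\Big|
=\frac{(1-\rho)\,|\zeta^k-s_j\xi|}{|1+\bar f_j\zeta^k|}
\le\frac{0.02}{0.49}<0.05 .
\]
Also $|\arg\xi|\ge2\pi/3$ and $(K+k)\theta_j\le\pi/2+0.1$, so
$|\xi\zeta^{K+k}-1|>0.4$. Hence $s_j\zeta^Kb_j\ne1$ on $I_j$, and $\mA$ is CP.

(ii) By interpolation in $c^2$, there is $\delta^0\in\mF_{12t}$ for which
$f_j\equiv s_j\omega_j$ for all $j$. By \eqref{eq:R}, all $R_\ell^w(\delta^0)$
vanish. Lemma~\ref{lem:linear}(ii) gives a unique $\delta\in V$ with the same
$f_j$, and it depends affinely on $\omega$. Now \eqref{eq:rep} has
$(m-t)(K+2k)+t(K+k)=r$ terms. The atoms of $\nu_j$ are the roots of
$\omega_j\zeta^{K+k}=1$, and
\begin{equation}\label{eq:arc}
\text{these roots avoid }I_j\iff|\arg\omega_j|\ge(K+k)\theta_j
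\iff\Re\omega_j\le\gamma_j .
\end{equation}

(iii) Take a cp-decomposition of length at most $r$.

\emph{It is given by Blaschke products.} The form
$H^{d-4m}\prod_i(H^2-c_i^2ZW)^2$ is nonnegative on $\re^3_+$, and its pairing
with $\mA$ is zero. So every vector of the decomposition is a nonnegative
multiple of some $v(\zeta,c_i)$. Thus the decomposition has the form
\eqref{eq:rep}, with positive measures $\nu_i$ that have at most $r$ atoms in
total.

By Lemma~\ref{lem:glue}, the measures $\nu_i+\sigma_i$ and $\mu_{P_i}$ have the
same moments of index less than $K$. By Lemma~\ref{lem:szego}, there are Blaschke
products $\tilde b_i$ with
\[
\nu_i=\alpha\,\nu_{1,s_i\tilde b_i}\quad(i\text{ frozen}),\qquad
\nu_i+\sigma_i=\nu_{P_i,s_i\tilde b_i}\quad(\text{otherwise}).
\]
Put $b_i=\alpha\tilde b_i+(1-\alpha)b_i^*$ on frozen circles, and
$b_i=\tilde b_i$ on the others. By \eqref{eq:jet} and Lemma~\ref{lem:glue}, the
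$b_i$ are compatible. The measure $\nu_i$ has $K+\deg\tilde b_i$ atoms, except
that it may have one fewer on a test circle. Hence
\begin{equation}\label{eq:budget}
\sum_{i=1}^m\deg\tilde b_i\le2km+T .
\end{equation}

\emph{All their degrees are small.} By compatibility, the coefficient of
$\zeta^{2k}$ in $b_i$ is $\chi(c_i^2)$ for one polynomial $\chi$ of degree at
most $k$. By \eqref{eq:area}, $|\chi(c_i^2)|\le1$ for all $i$. On the frozen
circle $1$ we have $b_i^*=\zeta^{2k}$, so $|\chi(1)-1|\le2\alpha$. Then
\eqref{eq:bulk} gives $|\chi(c_i^2)|\ge1-3\alpha$ on every bulk circle. By
\eqref{eq:area} again, on such a circle
\[
\deg b_i\ge2k(1-3\alpha)^2>2k-1 .
\]
So all terms on the left of the following consequence of \eqref{eq:budget} are
nonnegative:
\[
\sum_{i\text{ bulk}}(\deg b_i-2k)+\sum_{i\text{ not bulk}}\deg\tilde b_i
\le4k^2+T\le5k^2 .
\]
Thus $\deg b_i\le5k^2+2k\le D$ for all $i$, and $\deg b_i=2k$ for all but at most
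$D$ indices.

\emph{They come from one form.} Lemma~\ref{lem:rigid} now gives
$u\in\mF_{k_0}$ with $b_i=u/\bar u$ on every circle. Since $m>9D^2+D$, we must
have $k_0=k$. In particular $|b_i|=1$ on $\T$ for all $i$. On a frozen circle,
$b_i$ is a proper convex combination of the unimodular functions $\tilde b_i$ and
$b_i^*$. Therefore $b_i=\tilde b_i=b_i^*$ there.

As $b_i^*$ has the full degree $2k$, the restriction of $u$ to a frozen circle is
a nonzero real multiple of that of $u_*$. The multiplier is the coefficient of
$Z^k$ in $u$, so it does not depend on the circle. Scale it to $1$. Then $u-u_*$
vanishes on every frozen conic, and $u=u_*+Q\delta$ with $\delta\in\mF_{12t}$.

On an active test circle, $\zeta_a$ is an atom of $\nu_i+\sigma_i$. By the choice
of $P_i$, this means $b_i(\zeta_a)=b_i^*(\zeta_a)$. So $\delta\in V$ by
\eqref{eq:test}. For $j\le t$,
\begin{equation}\label{eq:bj}
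b_j=\frac{\zeta^k(\zeta^k+f_j)}{1+\zeta^kf_j^\dagger}
\equiv\zeta^kf_j\mod\zeta^{2(k-12t)} .
\end{equation}
Since $k+12t<2(k-12t)$, the coefficients of $f_j$ are Taylor coefficients of the
Blaschke product $b_j$. They have modulus at most $1$, so Lemma~\ref{lem:small}
applies. It shows that $\nu_i$ has exactly $K+2k$ atoms for each $i>t$. Hence
\begin{equation}\label{eq:tk}
\deg b_1+\dots+\deg b_t\le tk .
\end{equation}

\emph{Each $f_j$ is a unimodular monomial.} The gcd of the numerator and the
denominator in \eqref{eq:bj} divides $\zeta^{24t}(f_jf_j^\dagger-1)$. So if
$f_jf_j^\dagger\neq1$, then $\deg b_j\ge2k-48t$. If $f_jf_j^\dagger=1$, then
$f_j=s_j\omega_j\zeta^{q_j}$ with $|\omega_j|=1$ and $|q_j|\le12t$. In that case
$\deg b_j=k+q_j\ge k-12t$. If the first case occurred even once, the sum in
\eqref{eq:tk} would be at least $tk+k-12t(t+3)>tk$. So the second case holds for
all $j$.

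\emph{Each $f_j$ is constant.} Let $\ell,\ell'$ be the indices assigned to $j$ in
Step 1. The equations $R_\ell^w(\delta)=R^w_{\ell'}(\delta)=0$ and \eqref{eq:R}
give
\[
|\sin(q_j\varphi_j)|\cdot|\Im(\omega_je^{\ii q_j\vartheta})|\le t/M
\qquad\text{for }\vartheta=\vartheta_\ell,\vartheta_{\ell'} .
\]
The two numbers $|\Im(\omega_je^{\ii q_j\vartheta})|$ add up to at least
$|\sin(q_j(\vartheta_\ell-\vartheta_{\ell'}))|$. So \eqref{eq:M} forces $q_j=0$.

The equations $R_\ell^w(\delta)=0$ for $\ell\le2t$ now say that $\omega\in E$. By
\eqref{eq:arc}, $\omega\in\mathcal Y$. The uniqueness in
Lemma~\ref{lem:linear}(ii) shows that the $\nu_i$ are the measures constructed in
(ii). They have $r$ atoms in total, so the given decomposition has exactly one
term for each atom.

(iv) By (ii) and (iii), the cp-rank is $r$, and we have a surjection
$\mathcal Y\to\Dec(\mA)$. It is injective because the atoms on the variable
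circles determine $\omega$. It is continuous because the Blaschke products $b_i$
have constant degrees and depend continuously on $\omega$. Since $\mathcal Y$ is
compact, it is a homeomorphism.
\end{proof}

\section{Universality and complexity}\label{sc:univ}

It remains to encode polynomial systems by sets of the form \eqref{eq:Y}. We
express squaring by inversion, as in \cite{AAM,KM}. We express inversion by two
circle equations, which is the identity behind the Peaucellier linkage.

\begin{lemma}\label{lem:encode}
Let $\mathcal X\subset\re^N$ be defined by rational equations of degree at most
two and by inequalities $x_i\ge0$ for $i\in J$. Suppose a rational bound for
$\mathcal X$ is given. In polynomial time one can either detect that
$\mathcal X$ is empty, or find $t$ with the following property. From any rational
$\gamma\in[-0.1,0.1]^t$ one can compute in polynomial time a rational affine
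subspace $E\subseteq\cpx^t$ and a rational point $\omega^*\in E$ such that:
\begin{itemize}
\item[(i)] A rational affine map restricts to a homeomorphism
$\mathcal Y\to\mathcal X$. Each of its components involves only two of the
$\omega_j$.
\item[(ii)] If $J=\emptyset$, then $\omega^*\in\Omega^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $l_1,l_2,\dots$ be the linear forms $x_i$ and $x_i+x_j$. The given equations
become affine equations in $x$ and in new variables $z_a$, which stand for
$l_a(x)^2$. If these affine equations have no solution, then $\mathcal X$ is
empty. Otherwise let $(x^*,z^*)$ be a rational solution. After a rational
rescaling $(x,z)\mapsto(\lambda x,\lambda^2z)$, we may assume that
$|l_a|\le10^{-4}$ on $\mathcal X$ and that $|l_a(x^*)|,|z_a^*|\le10^{-4}$.

Add variables $y_a^\pm$. The conditions $z_a=l_a^2$ and $y_a^\pm=1/(1\pm l_a)$
hold if and only if each of the three pairs
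\[
(1+l_a,\ y_a^+),\qquad(1-l_a,\ y_a^-),\qquad
\big(1-z_a,\ (y_a^++y_a^-)/2\big)
\]
has product $1$. For each such pair $(p,q)$, add a real variable $h$ and two
complex coordinates
\[
\omega=-\frac35\Big(\frac{p+q}2+\ii h\Big),\qquad
\omega'=\frac{4+3\ii}5\cdot\frac34\Big(\frac{p-q}2+\ii h\Big).
\]
Both are unimodular if and only if $pq=1$ and $h^2=16/9-(p-q)^2/4$.

For each $i\in J$, add real variables $h',h''$ and two complex coordinates
\[
\xi=\gamma_\xi-x_i+\ii h',\qquad \xi'=h''+\ii(h'-1),
\]
where $\gamma_\xi$ is the threshold belonging to the coordinate $\xi$.

Let $t$ be the number of complex coordinates. Let $E$ be the set of their values
as the real variables range over the solutions of the affine equations. Every
real variable is a rational affine function on $E$. In particular, $1+x_i$ is the
first member of a pair, so it is a function of two coordinates.

At a point of $\mathcal Y$ all pairs have product $1$, and
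$\Re\xi\le\gamma_\xi$ says that $x_i\ge0$. So $x\in\mathcal X$.

Conversely, let $x\in\mathcal X$. It determines $z$ and $y^\pm$, and all $p,q$
are within $2\cdot10^{-4}$ of $1$. So each $h$ is determined up to sign, and
$|h|$ is within $10^{-6}$ of $4/3$. Up to an error of $10^{-3}$, we have
$\Re\omega=-3/5$ and $\omega'=\pm(-3+4\ii)/5$. So the thresholds are met exactly
when $h>0$. Similarly, $|\xi|=1$ determines $h'$ up to sign, with $|h'|\ge0.99$.
Then $|\xi'|=1$ forces $h'>0$ and determines $h''$ up to sign, with
$|h''|\ge0.99$. The threshold for $\xi'$ is met exactly when $h''<0$. Thus $x$
has exactly one preimage in the compact set $\mathcal Y$. This proves (i).

Define $\omega^*$ by the values $x^*$, $z^*$, $y_a^\pm=1$, $h=1.33$ and
$h'=h''=0$. Then all coordinates $\omega,\omega'$ have modulus in $(0.99,1)$ and
lie within $0.01$ of $(-3\pm4\ii)/5$. This proves (ii).
\end{proof}

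\begin{theorem}\label{thm:univ}
Let $\mathcal X$ be a nonempty compact semialgebraic set. For every sufficiently
large integer $d$, there is a CP tensor $\mA\in\mathrm{S}^d(\re^3)$ with rational
entries such that $\Dec(\mA)$ is homeomorphic to $\mathcal X$.
\end{theorem}

\begin{proof}
Triangulate $\mathcal X$ \cite[Theorem 9.2.1]{BCR} and take the barycentric
subdivision. Its simplices are the cliques of its graph. So $\mathcal X$ is
homeomorphic to
\[
\Big\{x\in\re^N_+:\ \sum_ix_i=1,\quad x_ix_j=0
\text{ for distinct nonadjacent }i,j\Big\}.
\]
Lemma~\ref{lem:encode} gives $t$. For any $d\ge8m$, Step 0 of
Algorithm~\ref{alg} gives $\gamma$. The lemma then gives $E$ and $\omega^*$. Now
apply Theorem~\ref{thm:main}(iv).
\end{proof}

\begin{theorem}\label{thm:cplx}
Consider inputs consisting of integers $d,r$ and a rational tensor
$\mA\in\mathrm{S}^d(\re^3)$, given by its $\binom{d+2}2$ distinct entries. Under
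polynomial-time many-one reductions:
\begin{itemize}
\item[(i)] Deciding whether $\mA$ has a cp-decomposition of length at most $r$ is
$\exists\re$-complete. It remains so under the promise that $\mA$ is CP.
\item[(ii)] Under the promise that $\mA$ is CP with cp-rank $r$, deciding whether
its cp-rank decomposition is unique is $\forall\re$-complete.
\end{itemize}
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem we may assume $r\le\binom{d+2}2$. The existence of
one decomposition of length $r$, or of two different ones, is then an existential
sentence of polynomial size. So the problems lie in the stated classes.

It is $\exists\re$-hard to decide whether a system of rational equations of
degree at most two has a solution in the unit ball \cite{Sch}. Add a variable
$x_0$ and the equation $x_0^2+\sum_{i\ge1}x_i^2=1$. We get a bounded set
$\mathcal X$ as in Lemma~\ref{lem:encode}, with $J=\emptyset$.

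(i) If the lemma detects that $\mathcal X$ is empty, output a nonzero CP tensor
and $r=0$. Otherwise run Algorithm~\ref{alg} with $d=8m$, which is polynomial in
$t$. The tensor is CP by Theorem~\ref{thm:main}(i). By parts (ii) and (iii) of
that theorem, $\rcp(\mA)\le r$ if and only if $\mathcal X\ne\emptyset$.

(ii) Homogenize the equations of $\mathcal X$ to degree two with a new variable
$y$. Add the equations $y^2=y$ and $yx_i=x_i$ for all $i$. The solution set is
the disjoint union of $\mathcal X\times\{1\}$ and the origin. By
Theorem~\ref{thm:main}(iv), the corresponding tensor has cp-rank $r$. Its cp-rank
decomposition is unique if and only if $\mathcal X=\emptyset$.
\end{proof}

Both theorems hold in every fixed dimension $n\ge3$. Indeed, if a ternary tensor
is padded with zeros, then the vanishing of the new diagonal entries forces the
new coordinates of all vectors in \eqref{eq:cp} to vanish.

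\begin{example}
A binary CP tensor of odd order has exactly one cp-rank decomposition. By
Theorem~\ref{thm:univ}, a ternary one can have any prescribed positive number of
them. The decompositions can also form a Klein bottle or any finite graph.
\end{example}

\begin{example}
Suppose a rational binary tensor has a unique cp-rank decomposition. The
directions of its vectors are then roots of a rational polynomial of degree at
most $d/2+1$ \cite{FNZ}. No polynomial bound of this kind holds for ternary
tensors. To see this, let $\mathcal X$ be the single point defined by
\[
x\ge0,\qquad x_1^2=2,\qquad x_{i+1}^2=x_i\quad(1\le i<N).
\]
We get a rational ternary tensor, of order polynomial in $N$, with a unique
cp-rank decomposition. By Theorem~\ref{thm:main}(ii) and
Lemma~\ref{lem:encode}(i), the coordinate ratios of two of its vectors generate a
field that contains $x_N=2^{1/2^N}$. So for one of these vectors, the coordinate
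ratios generate a field of degree at least $2^{N/2}$ over $\Q$.
\end{example}

\section{Conclusion}\label{sc:con}

For arbitrary order, the simple description of cp-ranks and cp-rank
decompositions ends in dimension two. In dimension three the cp-rank
decompositions can form any nonempty compact semialgebraic set, up to
homeomorphism. Computing the cp-rank is as hard as deciding arbitrary polynomial
systems over $\re$, and so is deciding uniqueness. The parity of the order plays
no role.

Two questions remain. First, our orders are polynomial in the size of the encoded
system but very large, about $10^{16}t^8$. We do not know the smallest order at
which a given space occurs. Second, the proof of Theorem~\ref{thm:main}(iii) uses
positivity throughout. It does not show that the real Waring rank of ternary
forms, where coefficients of both signs are allowed, is $\exists\re$-hard.

\begin{thebibliography}{99}

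\bibitem{AAM} {\sc M. Abrahamsen, A. Adamaszek and T. Miltzow},
{\em The art gallery problem is $\exists\re$-complete},
J. ACM, 69 (2022), Article 4.

\bibitem{BKM} {\sc M. Bechere, S. Kuhlmann and B. Mourrain},
{\em Symmetric tensor decomposition on rational varieties},
Preprint, 2026. \url{arXiv:2606.25712}

\bibitem{BZ} {\sc A. Bhardwaj and A. Zalar},
{\em A constructive approach to the truncated moment problem on cubic curves in
Weierstrass form}, Preprint, 2026. \url{arXiv:2605.08719}

\bibitem{BCR} {\sc J. Bochnak, M. Coste and M.-F. Roy},
{\em Real Algebraic Geometry}, Springer, 1998.

\bibitem{Clark} {\sc D. N. Clark},
{\em One dimensional perturbations of restricted shifts},
J. Analyse Math., 25 (1972), pp. 169--191.

\bibitem{CF} {\sc R. Curto and L. Fialkow},
{\em Recursiveness, positivity, and truncated moment problems},
Houston J. Math., 17 (1991), pp. 603--635.

\bibitem{DG} {\sc P. J. C. Dickinson and L. Gijben},
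{\em On the computational complexity of membership problems for the completely
positive cone and its dual}, Comput. Optim. Appl., 57 (2014), pp. 403--415.

\bibitem{FNZ} {\sc J. Fan, J. Nie and A. Zhou},
{\em Completely positive binary tensors},
Math. Oper. Res., 44 (2019), pp. 1087--1100.

\bibitem{FZ} {\sc J. Fan and A. Zhou},
{\em A semidefinite algorithm for completely positive tensor decomposition},
Comput. Optim. Appl., 66 (2017), pp. 267--283.

\bibitem{Har} {\sc R. Hartshorne},
{\em Generalized divisors on Gorenstein curves and a theorem of Noether},
J. Math. Kyoto Univ., 26 (1986), pp. 375--386.

\bibitem{JNT} {\sc W. B. Jones, O. Nj{\aa}stad and W. J. Thron},
{\em Moment theory, orthogonal polynomials, quadrature, and continued fractions
associated with the unit circle},
Bull. London Math. Soc., 21 (1989), pp. 113--152.

\bibitem{KM} {\sc M. Kapovich and J. J. Millson},
{\em Universality theorems for configuration spaces of planar linkages},
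Topology, 41 (2002), pp. 1051--1107.

\bibitem{Mnev} {\sc N. E. Mn\"ev},
{\em The universality theorems on the classification problem of configuration
varieties and convex polytopes varieties},
Lecture Notes in Math. 1346, Springer, 1988, pp. 527--543.

\bibitem{Nie} {\sc J. Nie},
{\em The $\mathcal{A}$-truncated $K$-moment problem},
Found. Comput. Math., 14 (2014), pp. 1243--1276.

\bibitem{PS} {\sc A. Polishchuk and D. A. Spielman},
{\em Nearly-linear size holographic proofs},
Proc. 26th ACM Symposium on Theory of Computing, 1994, pp. 194--203.

\bibitem{Sch} {\sc M. Schaefer},
{\em Realizability of graphs and linkages},
in: Thirty Essays on Geometric Graph Theory, Springer, 2013, pp. 461--482.

\bibitem{SS} {\sc M. Schaefer and D. \v{S}tefankovi\v{c}},
{\em The complexity of tensor rank},
Theory Comput. Syst., 62 (2018), pp. 1161--1174.

\bibitem{ShN} {\sc Y. Shitov},
{\em A universality theorem for nonnegative matrix factorizations},
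Preprint, 2016. \url{arXiv:1606.09068}

\bibitem{ShT} {\sc Y. Shitov},
{\em How hard is the tensor rank?},
Preprint, 2016. \url{arXiv:1611.01559}

\bibitem{Simon} {\sc B. Simon},
{\em Orthogonal Polynomials on the Unit Circle, Part 1},
American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
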